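# Exact Low-Rank Corrections for Sketchy Empirical Natural Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The sketchy empirical natural gradient method (SENG) replaces a weighted sum of $\varrho$ per-sample gradients by one product of two thin matrices. We ask how thin these matrices can be if the product must act on the batch exactly as the sum does, and must be as accurate as a Gaussian sketch on all other data. The answer rests on a new sketch. Given any $\varrho$ symmetric matrices, we sample in expected polynomial time a sketch with at most $\sqrt{2\varrho}+3+q$ rows that preserves their traces exactly. It is unbiased and satisfies the Johnson–Lindenstrauss bound of a Gaussian matrix with $q$ rows, including the optimal leading constant. Exact rank reduction and random projection can therefore be carried out by the same map. For SENG we locate a rank threshold at $\sqrt{2\varrho}+O(1)$. Below it, no correction improves on the dependence of gradient descent on the condition number in one step. Above it, the new correction removes this dependence and converges linearly in wide networks.

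## 1 Introduction

Natural gradient methods precondition the gradient by a Fisher matrix. In deep learning this matrix is too large to invert directly. KFAC (Martens & Grosse, 2015) approximates it by Kronecker products, while Ren & Goldfarb (2019) apply the Woodbury formula to a small batch. SENG (Yang et al., 2020) follows the second route. For large layers it approximates the Woodbury correction by a product of two weighted averages, so its direction is a multiple of the gradient plus a low-rank matrix. The convergence theory of SENG does not cover this step.

Two lines of work bear on such a replacement. Random projections (Johnson & Lindenstrauss, 1984; Sarlós, 2006) and unbiased low-rank estimators (Wang et al., 2018; Benzing et al., 2019) are accurate on directions that need not be known in advance. However, they leave noise in the directions of high curvature. The theorem of Barvinok (1995) and Pataki (1998) instead reduces a positive semidefinite matrix to rank at most $\sqrt{2\varrho}$ while keeping $\varrho$ linear measurements exact. Jang et al. (2024) use this type of reduction for low-rank fine-tuning. It does not preserve other measurements, even approximately. Tantipongpipat et al. (2019) add eigenvalue bounds to the exact reduction, and So et al. (2008) reach smaller ranks by giving up exactness.

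For vectors, exact constraints and random rounding have been combined by martingale walks (Deville & Tillé, 2004; Lovett & Meka, 2015; Bansal, 2019), and we borrow that idea. These walks produce row sampling sketches, which need $\varrho$ rows in the worst case. Reducing the dimension in stages also appears in Alon & Klartag (2017), for a given point set and with additive errors.

In this paper, we construct a walk on the semidefinite cone that meets both requirements. The exact constraints cost about $\sqrt{2\varrho}$ rows, and the remaining rows perform like Gaussian ones. To our knowledge, no sketch with both guarantees and $O(\sqrt\varrho)$ additional rows was known, even with unspecified constants. We then use the sketch to determine the rank that a SENG correction needs and the progress it can guarantee.

## 2 The Woodbury Correction

We consider one layer and identify its parameter vectors with $n_G\times n_A$ matrices. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean or Frobenius inner product and norm. The spectral norm is $\|\cdot\|_2$, and $\mathbb S^p$ is the space of real symmetric $p\times p$ matrices.

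The scaled per-sample gradients are
$$u_i=G_iA_i^\top,\qquad G_i\in\mathbb R^{n_G\times\kappa},\quad A_i\in\mathbb R^{n_A\times\kappa},\quad i=1,\dots,\varrho ,$$
where $\kappa=1$ for a fully-connected layer. Let $U$ have the vectorized $u_i$ as columns. For a damping $\lambda>0$, put
$$B=\lambda I+UU^\top,\qquad \tau=1+\|U\|_2^2/\lambda,\qquad \|d\|_B^2=\langle d,Bd\rangle .$$
The model $F(d)=\langle g,d\rangle+\frac12\|d\|_B^2$ is minimized by
$$d_*=-\frac1\lambda g+\frac1\lambda Ub,\qquad b=(\lambda I+U^\top U)^{-1}U^\top g. \tag{1}$$

SENG approximates a sum $Uc$ by
$$\Big(\sum_i\sqrt{|c_i|}\,G_i\Big)\Big(\sum_i\frac{c_i}{\sum_l\sqrt{|c_l|}}A_i\Big)^\top .$$
This product can miss most of the correction. If $G_i=A_i=e_i$ and all $c_i=1$, its inner product with each $u_i$ is $1/\varrho$ instead of $1$.

An error $E$ in the direction costs
$$F(d_*+E)-F(d_*)=\tfrac12\lambda\|E\|^2+\tfrac12\|U^\top E\|^2 .$$
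The second term can be $\tau-1$ times the first. We therefore look for approximations that are *exact on the batch*, meaning $U^\top E=0$. For a sketch of the inner dimension of a matrix product, this amounts to $\varrho$ quadratic equations on the sketching matrix.

## 3 The Constrained Sketching Method

### 3.1 Removing One Row at a Time

Let $H_1,\dots,H_\varrho\in\mathbb S^p$ be arbitrary, with $\varrho\ge1$, and put $H_0=I$. We seek $\Omega$ with at most $r$ rows such that $\operatorname{tr}(\Omega H_i\Omega^\top)=\operatorname{tr}H_i$ for all $i$. Throughout,
$$m=\big\lceil\sqrt{2\varrho+2}\,\big\rceil+1\le\sqrt{2\varrho}+3,\qquad q=r-m .$$

> **Algorithm 1: The Constrained Sketch**
>
> **Input:** $H_0,\dots,H_\varrho$ and an integer $r>m$. Set $\Omega=I_p$.
>
> While $\Omega$ has $s>r$ rows, perform the following *trial*.
>
> 1. Let $L=\{M\in\mathbb S^s:\operatorname{tr}M=0,\ \langle M,\Omega H_i\Omega^\top\rangle=0\text{ for }0\le i\le\varrho\}$.
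> 2. Draw a uniform unit vector $v\in\mathbb R^s$. Let $M=P_L(vv^\top)$ be the orthogonal projection onto $L$.
> 3. Set $\gamma=1-m/s$ and $w=\max\{\lambda_{\max}(M),\gamma\}$.
> 4. With probability $w$, replace $\Omega$ by $T\Omega$, where $T^\top T=I-M/w$. Take $T$ with $s-1$ rows if $\lambda_{\max}(M)\ge\gamma$, and with $s$ rows otherwise.
>
> **Output:** $\Omega$.

Since $\|M\|\le1$, we have $0<w\le1$. The matrix $I-M/w$ is positive semidefinite, and it is singular when $\lambda_{\max}(M)\ge\gamma$. Hence every step is well defined.

If only $H_0$ is present, an accepted trial deletes a random direction and rescales, so the output is a scaled uniformly random projection. In general, the projection onto $L$ enforces the constraints. The acceptance probability cancels the bias caused by the random step length $1/w$, and the floor $\gamma$ prevents long steps.

### 3.2 Properties of the Sketch

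**Theorem 1.** *Let $q\ge1$. Algorithm 1 performs at most $p+m\ln p$ trials in expectation. Its output has at most $r$ rows, and $Z=\Omega^\top\Omega$ has the following properties.*

*(i) $\langle H_i,Z\rangle=\operatorname{tr}H_i$ for all $i$ almost surely, and $\mathbb EZ=I$.*

*(ii) For every fixed unit vector $x$ and every $\epsilon>0$,*
$$\mathbb P\big(|\,\|\Omega x\|^2-1|\ge\epsilon\big)\le2\exp\Big(-\frac{q\epsilon^2}{4(1+\epsilon)(1+3\epsilon)}\Big).$$

*(iii) If $q\ge5$, then for all fixed $x,y$,*
$$\operatorname{Var}(x^\top Zy)\le\frac{2}{q-4}\|x\|^2\|y\|^2 .$$

*(iv) If $q\ge\max\{m,28\}$, then for every fixed $H\in\mathbb S^p$,*
$$\operatorname{Var}\langle H,Z\rangle\le\nu\|H\|^2,\qquad \nu=\frac{2\exp(20\sqrt{m/q})}{q-14}.$$

The proof is in Appendix A. By the usual net argument, (ii) also gives a subspace embedding. Any fixed $\ell$-dimensional subspace is embedded with distortion $\epsilon\le1$ and probability $1-\delta$ once $q\ge60\epsilon^{-2}(\ell\ln9+\ln(2/\delta))$.

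**Optimality of the number of rows.** For small $\epsilon$, properties (i) and (ii) hold with failure probability $\delta$ using
$$\sqrt{2\varrho}+(4+O(\epsilon))\,\epsilon^{-2}\ln(2/\delta)$$
rows. Each term is necessary on its own.

- A set of $\ell(\ell+1)/2$ constraints can force an $\ell\times\ell$ block of $Z$ to be the identity. Hence $r\ge\sqrt{2\varrho}-3/2$ in the worst case.
- Even without constraints, $(4-o(1))\epsilon^{-2}\ln(1/\delta)$ rows are needed as $\epsilon,\delta\to0$, when the ambient dimension is large enough (Burr et al., 2018).

The count is thus asymptotically optimal within a factor of two, and within $1+o(1)$ when either term dominates. In contrast, the constraints $Z_{11}=\dots=Z_{\varrho\varrho}=1$ force a row sampling sketch to have $\varrho$ rows.

**Optimality of the variance.** If $\varrho=o(r^2)$, then $\nu=(2+o(1))/r$, which is the Gaussian value. Any unbiased $Z\succeq0$ of rank at most $r$ satisfies $\mathbb E\|Z-I\|^2\ge p^2/r-p$. Averaging over an orthonormal basis of $\mathbb S^p$ gives a unit $H$ with variance at least $2(p-r)/(r(p+1))$. So for $p\gg r$, any $o(r^2)$ exact constraints are asymptotically free.

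### 3.3 Computation of the Direction

Let $Y=Uc$ have the thin SVD $Y=P\Sigma Q^\top$, with rank $p\le\kappa\varrho$. Run Algorithm 1 with $H_i$ equal to the symmetric part of $\Sigma^{1/2}P^\top u_iQ\Sigma^{1/2}$, and set
$$\hat Y=(P\Sigma^{1/2}\Omega^\top)(Q\Sigma^{1/2}\Omega^\top)^\top . \tag{2}$$
As in SENG, the columns of the two factors are weighted sums of columns of the $G_i$ and of the $A_i$.

**Corollary 2.** *Let $q\ge5$. Then $\operatorname{rank}\hat Y\le r$, $\mathbb E\hat Y=Y$, and $U^\top\hat Y=U^\top Y$ almost surely. For every fixed rank-one matrix $X$,*
$$\operatorname{Var}\langle X,\hat Y\rangle\le\frac2{q-4}\|Y\|_2^2\|X\|^2. \tag{3}$$
*Moreover,*
$$\mathbb E\|\hat Y-Y\|^2\le D\|Y\|^2,\qquad D=\frac{2\kappa\varrho}{q-4}. \tag{4}$$
*If $q\ge\max\{m,28\}$, then (3) holds for every matrix $X$ with $\nu$ in place of $2/(q-4)$, and (4) holds with $D=\nu(\kappa\varrho+1)/2$.*

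The proof is in Appendix B. Taking $Y=Ub$ in (1) gives an unbiased estimate of $d_*$ that is exact on the batch. The rank required for this does not depend on $\kappa$ or on the size of the layer.

Exactness alone already follows from the Barvinok–Pataki theorem. The bound (3) adds control outside the batch. When $X$ is the gradient at an unseen sample, it bounds the first-order error on that sample, and it does not contain the factor $\kappa\varrho$ of (4).

### 3.4 Computational Cost

The matrices $\Sigma$ and $H_i$, and the coefficients expressing $P$ and $Q$ in the columns of the $G_i$ and $A_i$, can be computed from the Gram matrices of $[G_1,\dots,G_\varrho]$ and $[A_1,\dots,A_\varrho]$. Forming these costs $O(\kappa^2\varrho^2(n_G+n_A))$.

Algorithm 1 then takes expected time polynomial in $\kappa\varrho$. For a fully-connected layer, $H_1,\dots,H_\varrho$ have rank at most two, so a trial costs $O(\varrho^3)$ and the expected total is $O(\varrho^4)$. The product (2) costs $O(rn_Gn_A)$, compared with $O(\kappa\varrho n_Gn_A)$ for the exact sum. Its factors occupy $r(n_G+n_A)$ numbers.

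## 4 Convergence Analysis

We first determine the rank at which a correction can remove the dependence on $\tau$. We then prove a linear rate for wide networks.

### 4.1 A Rank Threshold

Consider a fully-connected layer with $0\ne g\in\operatorname{range}(U)$, as is the case when the gradient and the curvature use the same batch. Define
$$e_r(U,\lambda,g)=\sup\Big\{\frac{F(-ag+R)}{F(d_*)}:\ a\in\mathbb R,\ \operatorname{rank}R\le r\Big\}.$$
This is the fraction of the natural gradient decrease attained by the best correction of rank at most $r$, however it is computed. Steepest descent gives $e_r\ge1/\tau$. Let $\mathcal E(\varrho,r)$ be the infimum of $e_r$ over all layer sizes, batches of size $\varrho$, dampings and such gradients.

**Theorem 3.** *The following statements hold.*

*(a) If $r\le\sqrt{2\varrho}-4$, there are instances with arbitrarily large $\tau$ and $e_r\le C_r/\tau$, where $C_r$ depends only on $r$. In particular, $\mathcal E(\varrho,r)=0$.*

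*(b) If $r\ge\sqrt{2\varrho}+8$, then*
$$\mathcal E(\varrho,r)\ge\frac{q-4}{2\varrho+q-4}>0 .$$

*(c) If $r/\sqrt\varrho\to\infty$ and $r/\varrho\to0$, then $\mathcal E(\varrho,r)=(1+o(1))\,r/\varrho$.*

*The lower bounds are achieved in expectation by the step $\hat Y/(1+D)$ with $Y=d_*$.*

The proof is in Appendix C. In the range of (c), a fraction of the full rank $\varrho$ guarantees asymptotically the same fraction of the decrease, and no rule can guarantee more.

### 4.2 Linear Convergence in Wide Networks

Let $f(\theta)\in\mathbb R^\varrho$ collect the outputs on the training set as a function of a weight matrix $\theta$, and let $y$ be the target. Suppose that $f$ is continuously differentiable and that each row of its Jacobian $J(\theta)$ is a matrix of rank at most $\kappa$. With $J_k=J(\theta_k)$, consider
$$Y_k=-J_k^\top(J_kJ_k^\top)^{-1}(f(\theta_k)-y),\qquad\theta_{k+1}=\theta_k+\hat Y_k .$$
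Here $\hat Y_k$ is given by (2) with $U=J_k^\top$, $q\ge5$ and fresh randomness. Put $\omega=\sqrt{1+D}$ and fix $\delta\in(0,1)$. The next assumption adapts the stable Jacobian condition of Zhang et al. (2019).

**Assumption 4.** The number $\sigma=\lambda_{\min}(J_0J_0^\top)^{1/2}$ is positive, and
$$\|J(\theta)-J_0\|_2\le\frac{\sigma}{5\omega}\quad\text{whenever}\quad\|\theta-\theta_0\|\le R_0:=\frac{5\omega\|f(\theta_0)-y\|}{2\delta\sigma}.$$

For example, take the network $\hat m^{-1/2}a^\top\phi(\theta x)$ with $a\in\{\pm1\}^{\hat m}$, unit inputs and a $1$-Lipschitz derivative $\phi'$. Its Jacobian is $\sqrt{\varrho/\hat m}$-Lipschitz, so the inequality holds when $\hat m\ge25\omega^2\varrho R_0^2/\sigma^2$.

**Theorem 5.** *Under Assumption 4, there is an event $\Gamma$ of probability at least $1-\delta$ on which all iterates are defined, and*
$$\mathbb E\big[\|f(\theta_k)-y\|\,\mathbf 1_\Gamma\big]\le2^{-k}\|f(\theta_0)-y\|\qquad\text{for all }k .$$

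The proof is in Appendix D. Neither the rank nor the rate depends on the condition number of $J_0J_0^\top$.

For a linearized fully-connected layer, one step interpolates the training set. By Corollary 2, its prediction at any test point is an unbiased estimate of the prediction of the minimum-norm interpolant, with variance bounded by (3).

## 5 Conclusion

We have shown that a sketch can satisfy $\varrho$ arbitrary trace constraints exactly at the price of about $\sqrt{2\varrho}$ rows, while keeping Gaussian accuracy on vectors it has not seen. For SENG, this gives a low-rank correction that is exact on the batch and unbiased elsewhere. Its rank is within an additive constant of the smallest rank that can remove the condition number from the one-step decrease.

Our results are theoretical, and the $O(\varrho^4)$ overhead saves arithmetic only when the layer is large relative to the batch. We do not know whether the sum of the two terms in the row count can be replaced by their maximum.

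## Appendix A. Proof of Theorem 1

If $p\le r$, then $Z=I$ and there is nothing to prove. Otherwise, call the trials performed while $\Omega$ has $s$ rows *level* $j=s-m$. Thus $j>q$ and $\gamma=j/s$.

Put $\Delta=-M/w$ if a trial is accepted and $\Delta=0$ if it is not. A prime on a variable marks its value after the trial, so that
$$Z'=Z+\Omega^\top\Delta\Omega. \tag{5}$$
We write $\mathbb E_\circ$ for the expectation conditional on all earlier trials. The first two lemmas describe one trial, and the third describes a whole level.

**Lemma 6.** *Conditionally on the past, a trial removes a row with probability at least $\gamma$. Moreover, $\mathbb E_\circ\Delta=0$ and $\mathbb E_\circ\|\Delta\|^2\ge\gamma$.*

*Proof.* Since $L$ consists of traceless matrices,
$$\mathbb E_\circ\Delta=-\mathbb E_\circ M=-P_L(I/s)=0 .$$
Put $\xi=\|M\|^2$ and $\bar\xi=1-1/s$. Because $M$ is the projection of both $vv^\top$ and $vv^\top-I/s$,
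$$\xi=v^\top Mv\le\lambda_{\max}(M),\qquad\xi\le\|vv^\top-I/s\|^2=\bar\xi .$$

A traceless $A\in\mathbb S^s$ of unit norm satisfies $\mathbb E(v^\top Av)^2=2/(s(s+2))$. Also $2\dim L\ge(s-1)(s+2)-(2\varrho+2)$. Let $\mu=\sqrt{2\varrho+2}/s\in(0,1)$. Summing over an orthonormal basis of $L$ and using $(s-1)(s+2)\ge s^2$ gives
$$\mathbb E_\circ\xi=\frac{2\dim L}{s(s+2)}\ge\bar\xi(1-\mu^2).$$

For $t\in[0,1]$ we have $t\,\mathbf 1\{t\ge1-\mu\}\ge(t-1+\mu)/\mu$. Applying this to $t=\xi/\bar\xi$ yields
$$\mathbb E_\circ\big[\xi\,\mathbf 1\{\xi\ge\bar\xi(1-\mu)\}\big]\ge\bar\xi(1-\mu)\ge1-\frac1s-\mu\ge\gamma. \tag{6}$$
The probability of removing a row is $\mathbb E_\circ[\lambda_{\max}(M)\mathbf 1\{\lambda_{\max}(M)\ge\gamma\}]$, which is at least the left side of (6). Finally, $w\le1$ gives $\mathbb E_\circ\|\Delta\|^2=\mathbb E_\circ[\xi/w]\ge\mathbb E_\circ\xi\ge\gamma$. ∎

**Lemma 7.** *Let $A\in\mathbb S^s$ be determined by the past, with $\|A\|\le\eta j$. Then*
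$$\mathbb E_\circ|\langle A,\Delta\rangle|\le\sqrt2\,\gamma\eta,\qquad\mathbb E_\circ\langle A,\Delta\rangle^2\le2\gamma\eta^2 .$$
*If $\eta<1/4$, then also*
$$\mathbb E_\circ e^{\langle A,\Delta\rangle}\le1+\frac{\gamma\eta^2}{1-2\eta-\eta^2}.$$

*Proof.* Let $\varphi$ be convex with $\varphi(0)=0$. Then $w\mapsto w\varphi(t/w)$ is nonincreasing for every real $t$. Write $A_L=P_LA$, so that $\langle A,M\rangle=v^\top A_Lv$.

Realize $v$ as $z/\|z\|$ with $z\sim\mathcal N(0,I_s)$. The variable $\|z\|^2$ is independent of $v$ and has mean $s$. Using $w\ge\gamma$, Jensen's inequality and $s\gamma=j$, we obtain
$$\mathbb E_\circ\varphi(\langle A,\Delta\rangle)=\mathbb E_\circ\Big[w\varphi\Big(-\frac{v^\top A_Lv}{w}\Big)\Big]\le\gamma\,\mathbb E_\circ\varphi\Big(-\frac{v^\top A_Lv}{\gamma}\Big)\le\gamma\,\mathbb E_\circ\varphi(W),$$
where $W=-z^\top A_Lz/j$.

The eigenvalues $a_i$ of $-A_L/j$ satisfy $\sum a_i=0$ and $\sum a_i^2\le\eta^2$. Hence $\mathbb E_\circ W=0$ and $\mathbb E_\circ W^2\le2\eta^2$. For $\eta<1/2$,
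$$\ln\mathbb E_\circ e^W=\sum_i\Big(-\tfrac12\ln(1-2a_i)-a_i\Big)\le\frac{\eta^2}{1-2\eta}.$$
Take $\varphi(t)=|t|$, $t^2$ and $e^t-1-t$ in turn. In the last case, use $\mathbb E_\circ\Delta=0$ and $e^t-1\le t/(1-t)$ for $0\le t<1$. ∎

**Lemma 8.** *Let $\Phi$ be a bounded nonnegative adapted process. Suppose that every trial of a given level satisfies*
$$\mathbb E_\circ\Phi'\le(1+\gamma\alpha)\Phi,\qquad\mathbb E_\circ(\Phi-\Phi')_+\le\gamma\beta\Phi,$$
*with constants $\alpha,\beta\ge0$ and $\alpha+\beta<1$. Let $N$ be the number of trials of this level and $\Phi_l$ the value after $l$ of them. Then*
$$\gamma\,\mathbb E\sum_{l<N}\Phi_l\le\frac{\mathbb E\Phi_0}{1-\alpha-\beta},\qquad\mathbb E\Phi_N\le\Big(1+\frac{\alpha}{1-\alpha-\beta}\Big)\mathbb E\Phi_0 .$$

*Proof.* By Lemma 6, the outcomes that remove a row contribute at least $\gamma\Phi-\gamma\beta\Phi$ to $\mathbb E_\circ\Phi'$. Therefore $\pi_l=\mathbb E[\Phi_l\mathbf 1\{N>l\}]$ satisfies
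$$\pi_{l+1}\le\big(1-\gamma(1-\alpha-\beta)\big)\pi_l .$$
Summing the geometric series proves the first inequality. For every $n$ we have $\mathbb E\Phi_{\min\{N,n\}}\le\mathbb E\Phi_0+\gamma\alpha\sum_l\pi_l$. Since $N$ is finite almost surely by Lemma 6, letting $n\to\infty$ proves the second. ∎

We now prove the theorem.

**Termination and (i).** By Lemma 6, the expected number of trials is at most
$$\sum_{s=r+1}^p\frac{s}{s-m}\le p+m\ln p .$$
Since $\Delta\in L$, equation (5) preserves every $\langle H_i,Z\rangle$. In particular $Z\succeq0$ and $\operatorname{tr}Z=p$ at all times. Thus $Z$ is a bounded martingale, and its final value has mean $I$.

**Proof of (ii).** Let $X$ be the process $\|\Omega x\|^2$, frozen at the first time that $|X-1|\ge\epsilon$. Fix $0<h<q/4$ and put
$$t=\pm\frac h{1+\epsilon},\qquad\Phi=e^{t(X-1)} .$$
Before freezing, $\Phi'=\Phi e^{\langle A,\Delta\rangle}$ with $A=t(\Omega x)(\Omega x)^\top$ and $\|A\|\le h$. By Lemma 7 and $(1-e^a)_+\le|a|$, the hypotheses of Lemma 8 hold with
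$$\eta=h/j,\qquad\alpha=\frac{\eta^2}{1-2\eta-\eta^2},\qquad\beta=\sqrt2\,\eta .$$
They hold trivially after freezing. The condition $\alpha+\beta<1$ follows from
$$(1-2\eta-\eta^2)(1-\alpha-\beta)=1-(2+\sqrt2)\eta+(2\sqrt2-2)\eta^2+\sqrt2\eta^3\ge1-4\eta>0 .$$
This also gives $\alpha/(1-\alpha-\beta)\le\eta^2/(1-4\eta)$. Multiplying over the levels, the final value satisfies
$$\ln\mathbb E\Phi\le\sum_{j>q}\frac{h^2/j^2}{1-4h/q}\le\frac{h^2}{q-4h}.$$

Put $\bar\epsilon=\epsilon/(1+\epsilon)$ and choose $h=q\bar\epsilon/(2+4\bar\epsilon)$. Markov's inequality for the two signs of $t$ bounds the probability of ever freezing by
$$2\exp\Big(-h\bar\epsilon+\frac{h^2}{q-4h}\Big)=2\exp\Big(-\frac{q\bar\epsilon^2}{4+8\bar\epsilon}\Big).$$
This is the stated bound.

**Proof of (iii).** Let $\|x\|=1$, let $X=\|\Omega x\|^2$ without freezing, and put $\Phi=X^2$. We have $(X^2-X'^2)_+\le2X|X'-X|$. Lemma 7 therefore allows $\alpha=2/j^2$ and $\beta=3/j$. Since $j\ge6$,
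$$\frac{\alpha}{1-\alpha-\beta}=\frac2{j^2-3j-2}\le\frac2{(j-2)(j-3)} .$$
The sum over $j>q$ is at most $2/(q-2)$. Hence the final value satisfies
$$\operatorname{Var}X\le e^{2/(q-2)}-1\le\frac2{q-4}.$$
For unit vectors $x,y$, write $4x^\top Zy=\|\Omega(x+y)\|^2-\|\Omega(x-y)\|^2$. The triangle inequality for standard deviations, together with $\|x+y\|^2+\|x-y\|^2=4$, gives (iii).

**Proof of (iv).** Since $\operatorname{tr}Z$ is constant, we may replace $H$ by its traceless part. Here $j>q\ge m\ge3$, so $\gamma\ge1/2$. Put
$$A=\Omega H\Omega^\top,\qquad X=\operatorname{tr}A=\langle H,Z\rangle,\qquad S=\|A\|^2,\qquad\Phi=S+X^2 .$$
Initially $\Phi=\|H\|^2$. One trial gives
$$X'=X+\langle A,\Delta\rangle,\qquad S'=S+2\langle A^2,\Delta\rangle+\operatorname{tr}(\Delta A\Delta A). \tag{7}$$

To control the last term, we show that $\Delta$ is nearly isotropic. Let $\mathcal C$ be its conditional covariance operator on $\mathbb S^s$, and let $\mathcal I$ be the identity operator. Lemmas 6 and 7 give
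$$0\preceq\mathcal C\preceq c\mathcal I,\qquad\operatorname{tr}\mathcal C\ge\gamma,\qquad c=\frac{2\gamma}{j^2}=\frac2{js}.$$
In the Hilbert–Schmidt norm, it follows that
$$\|c\mathcal I-\mathcal C\|_{\rm HS}^2\le c\operatorname{tr}(c\mathcal I-\mathcal C)\le c\Big(\frac{s+1}{j}-\frac js\Big)\le\frac{3mc}{j}\le\frac{12\gamma^2m}{j^3}.$$

Let $a_1,\dots,a_s$ be the eigenvalues of $A$. The operator $\mathcal K(V)=AVA$ on $\mathbb S^s$ has eigenvalues $a_ia_l$ for $i\le l$. Thus $\operatorname{tr}\mathcal K=\Phi/2$ and $\|\mathcal K\|_{\rm HS}\le S$, so
$$\mathbb E_\circ\operatorname{tr}(\Delta A\Delta A)=\operatorname{tr}(\mathcal C\mathcal K)\le\frac{\gamma\Phi}{j^2}+\frac{\gamma\sqrt{12m}}{j^{3/2}}S .$$
Lemma 7 also gives
$$\mathbb E_\circ(X'-X)^2\le2\gamma S/j^2. \tag{8}$$
The terms of (7) that are linear in $\Delta$ have mean zero. Therefore
$$\mathbb E_\circ\Phi'-\Phi\le\gamma\Big(\frac3{j^2}+\frac{\sqrt{12m}}{j^{3/2}}\Big)\Phi\le\gamma\alpha\Phi,\qquad\alpha=\frac{5\sqrt m}{j^{3/2}}.$$

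Next we bound the downward movement. In an eigenbasis of $A$, every entry of $\Delta$ has conditional second moment at most $c$. Hence
$$\mathbb E_\circ|\operatorname{tr}(\Delta A\Delta A)|\le\mathbb E_\circ\|A\Delta\|^2\le csS\le4\gamma S/j .$$
By (7), Lemma 7 and $\|A^2\|\le S$,
$$\mathbb E_\circ(\Phi-\Phi')_+\le\frac\gamma j\Big(2\sqrt2\,S+4S+2\sqrt2\,|X|\sqrt S\Big)\le\gamma\beta\Phi,\qquad\beta=\frac9j .$$

We have $\alpha+\beta\le14/j\le1/2$. By the second inequality of Lemma 8, at the start of every level
$$\mathbb E\Phi\le\|H\|^2\exp\Big(\sum_{j>q}\frac{10\sqrt m}{j^{3/2}}\Big)\le\|H\|^2e^{20\sqrt{m/q}} .$$
The final variance of the bounded martingale $X$ is the sum of its expected squared increments. Combining (8) with the first inequality of Lemma 8 gives
$$\operatorname{Var}X\le\sum_{j>q}\frac2{j^2}\cdot\frac{e^{20\sqrt{m/q}}\|H\|^2}{1-14/q}\le\nu\|H\|^2 .$$
This proves Theorem 1. ∎

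## Appendix B. Proof of Corollary 2

For every matrix $X$,
$$\langle X,\hat Y-Y\rangle=\langle\Sigma^{1/2}P^\top XQ\Sigma^{1/2},\,Z-I\rangle .$$
Exactness and unbiasedness follow from Theorem 1(i). The first matrix on the right has norm at most $\|Y\|_2\|X\|$, and it has rank at most one when $X$ does. Parts (iii) and (iv), the latter applied to the symmetric part, give the two versions of (3).

Let $\sigma_i$ be the singular values of $Y$. Then
$$\mathbb E\|\hat Y-Y\|^2=\sum_{i,l}\sigma_i\sigma_l\operatorname{Var}Z_{il},\qquad\Big(\sum_i\sigma_i\Big)^2\le\kappa\varrho\|Y\|^2 .$$
Part (iii) bounds each variance by $2/(q-4)$. Part (iv) bounds it by $\nu/2$ for $i\ne l$ and by $\nu$ for $i=l$. These give the two versions of (4). ∎

## Appendix C. Proof of Theorem 3

**Lower bounds in (b) and (c).** Since $g\in\operatorname{range}(U)$, we also have $d_*\in\operatorname{range}(U)$. Apply Corollary 2 to $Y=d_*$. The error has mean zero and is annihilated by $U^\top$, so
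$$\mathbb E\|\hat Y\|_B^2=\|d_*\|_B^2+\lambda\,\mathbb E\|\hat Y-d_*\|^2\le(1+D)\|d_*\|_B^2 .$$
Also $\mathbb E\langle g,\hat Y\rangle=-\|d_*\|_B^2=2F(d_*)$. Therefore
$$\mathbb EF\Big(\frac{\hat Y}{1+D}\Big)\le\frac{F(d_*)}{1+D},$$
and $e_r\ge1/(1+D)$. In (b), we have $q\ge5$ and take $D=2\varrho/(q-4)$. In (c), we take $D=\nu(\varrho+1)/2=(1+o(1))\varrho/r$.

For the upper bounds, note that the admissible directions are closed under real scaling. Hence
$$e_r=\sup_{d=-ag+R\ne0}\frac{\langle g,d\rangle^2}{\|d\|_B^2\,\langle g,B^{-1}g\rangle}. \tag{9}$$
Both constructions below use $\lambda=1$.

**Proof of (a).** Take an $\ell\times\ell$ layer with $\ell=r+3$. Put
$$\Lambda=\operatorname{diag}(1,\dots,1,-1),\qquad\mathcal S=\{V\in\mathbb S^\ell:\langle V,\Lambda\rangle=0\}.$$
A quadratic form that vanishes at $(z,1)$ for all unit $z\in\mathbb R^{\ell-1}$ is a multiple of $\Lambda$, as one sees by separating its odd and even parts in $z$. Hence $\mathcal S$ has a basis of rank-one matrices $x_ix_i^\top$.

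For $t\ge1$, let the batch consist of the matrices $\sqrt t\,x_ix_i^\top$ and of $g=e_1e_1^\top$. This uses $(r+3)(r+4)/2\le\varrho$ samples, and the remaining gradients are zero. For positive constants $c_1,c_2$ depending only on $r$,
$$c_1t\le\tau\le c_2t,\qquad\|d\|_B^2\ge c_1t\|P_{\mathcal S}d\|^2\quad\text{for all }d .$$
By the Cauchy–Schwarz inequality,
$$\langle g,B^{-1}g\rangle\ge\frac{\langle g,\Lambda\rangle^2}{\|\Lambda\|_B^2}=\frac1{\ell+1}.$$

An admissible $d$ has rank at most $r+1=\ell-2$. Its kernel therefore contains a unit vector $z\perp e_\ell$. Then $g-zz^\top\in\mathcal S$ and $\|g-zz^\top\|^2\le2$, so
$$\langle g,d\rangle^2=\langle g-zz^\top,d\rangle^2\le2\|P_{\mathcal S}d\|^2\le\frac{2\|d\|_B^2}{c_1t}.$$
By (9), $e_r\le2(\ell+1)c_2/(c_1\tau)$. Letting $t\to\infty$ proves (a).

**Upper bound in (c).** Take a $\varrho\times\varrho$ layer and put $\ell=\varrho-r-1$. For $t>1$, define
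$$u_i=\begin{cases}t^2e_ie_i^\top,&i\le r+1,\\ t^{-1}e_ie_i^\top,&i>r+1,\end{cases}\qquad g=\operatorname{diag}(tI_{r+1},I_\ell).$$
Then $\langle g,B^{-1}g\rangle\ge\ell/(1+t^{-2})$.

Let $d=-ag+R$ satisfy $\|d\|_B=1$, so that $\|d\|\le1$. The leading $(r+1)\times(r+1)$ block of $R$ is singular. The same block of $d$ thus has the eigenvalue $-at$, which forces $|a|\le1/t$. Its diagonal entries are at most $t^{-2}$ in absolute value, so it contributes at most $(r+1)/t$ to $|\langle g,d\rangle|$.

The trailing block of $d$ has norm at most one and lies within $\sqrt\ell/t$ of a matrix of rank at most $r$. Its trace is therefore at most $\sqrt r+(\sqrt{r\ell}+\ell)/t$ in absolute value. Letting $t\to\infty$ in (9) gives
$$\mathcal E(\varrho,r)\le\frac r{\varrho-r-1}=(1+o(1))\frac r\varrho .$$
This proves Theorem 3. ∎

## Appendix D. Proof of Theorem 5

Write $z_k=f(\theta_k)-y$. We may assume $z_0\ne0$. Let $\Gamma_k$ be the event that $\theta_0,\dots,\theta_k$ lie in the ball of Assumption 4.

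On $\Gamma_k$ we have $\lambda_{\min}(J_kJ_k^\top)^{1/2}\ge4\sigma/5$. The next step is thus defined, and unbiasedness and (4) give
$$\mathbb E\big[\|\hat Y_k\|\mathbf 1_{\Gamma_k}\big]\le\frac{5\omega}{4\sigma}\,\mathbb E\big[\|z_k\|\mathbf 1_{\Gamma_k}\big]. \tag{10}$$

Exactness on the batch means $J_k\hat Y_k=-z_k$. On $\Gamma_{k+1}$, the segment from $\theta_k$ to $\theta_{k+1}$ lies in the ball, so
$$\|z_{k+1}\|=\Big\|\int_0^1\big(J(\theta_k+t\hat Y_k)-J_k\big)\hat Y_k\,dt\Big\|\le\frac{2\sigma}{5\omega}\|\hat Y_k\| .$$
Together with (10), this yields $\mathbb E[\|z_k\|\mathbf 1_{\Gamma_k}]\le2^{-k}\|z_0\|$ by induction.

Summing (10) now gives
$$\mathbb E\sum_{k\ge0}\|\hat Y_k\|\mathbf 1_{\Gamma_k}\le\frac{5\omega\|z_0\|}{2\sigma}=\delta R_0 .$$
If the iterates ever leave the ball, this sum exceeds $R_0$. By Markov's inequality, $\Gamma=\bigcap_k\Gamma_k$ has probability at least $1-\delta$. Since $\Gamma\subset\Gamma_k$ for every $k$, the stated bound follows. ∎
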